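\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newcommand{\eq}{\triangleq}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{{\mathcal{U}}}
\newcommand{\B}{{\mathcal{B}}}
\newcommand{\meas}{m_{L}}
\newcommand{\vc}[1]{{\boldsymbol{#1}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}[thm]{Problem}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{Maximum Hands-Off Control: A Short Proof of
$L^0$/$L^1$ Equivalence under Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagahara, Quevedo, and Ne\v{s}i\'{c} proved that, for a nonlinear
control-affine plant with bounded inputs, the sparsest controls are
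exactly the $L^1$-optimal ones, provided that the $L^1$ problem is
normal and has a solution. We prove this theorem without Pontryagin's
minimum principle. Given the costate to which normality refers, the
proof is one chain of inequalities between two superlevel sets of the
switching function. It allows the switching sets to be null rather
than countable, and the cost multiplier to vanish. We also construct
a multiplier for every $L^1$-optimal control from the inverse function
theorem and one supporting hyperplane. An example shows that the
equivalence can fail if normality is allowed to hold vacuously.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An engine that is switched off burns no fuel, and an actuator at rest
needs no messages from its controller. It is therefore useful to
complete a control task with an input that is zero for as long as
possible. Such an input is called a \emph{maximum hands-off control}
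\cite{NQN13,NQN16}. Its cost $J_0$, the weighted length of the support,
is neither convex nor continuous, and one would rather minimize the
fuel consumption, or $L^1$ cost, $J_1$. The main theorem of
\cite[Theorem~8]{NQN16} justifies this for control-affine plants with
bounded inputs: if the $L^1$ problem is normal and has a solution, then
the two costs have the same minimizers.

The proof in \cite{NQN16} has four stages. Pontryagin's minimum
principle is invoked for a costate. The Hamiltonian is minimized by a
set-valued dead-zone function with five branches, following
\cite{AthFal}. Normality then makes the control ``bang-off-bang,'' from
which $J_0=J_1$ is inferred at the optimum. Finally, two inclusions
between the solution sets are derived from $J_1\leq J_0$.

This is the simplest earlier proof that we know. Later work treats
linear plants without normality, through the minimum principle for
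$L^p$ costs \cite{IkeNag15} or a Lyapunov-type convexity theorem
\cite{Ike24}. A nonsmooth maximum principle is applied directly to
$J_0$ in \cite{CNQR16}. The recent equivalence theorem for uncertain
linear plants \cite{GanKas26} follows the original route, starting from
a robust maximum principle. See \cite{Survey26} for a survey.

In this note, we replace the four stages by the chain
\[
 \|u\|_0\leq\meas\{|\varphi|\geq1\}
 =\meas\{|\varphi|>1\}\leq\|u\|_1
\]
and a one-line comparison of costs. Here $u$ is a component of an
$L^1$-optimal control, $\varphi$ is its switching function, $\meas$ is
Lebesgue measure, and the middle equality is the normality assumption.
We never solve for the control, and we need nothing about its sign or
its piecewise constancy.

The only deep ingredient of the earlier proof is the minimum principle,
whose standard proof uses needle variations and a fixed point theorem.
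We do not use it. Normality is a condition on the costate of an optimal
control, so the hypothesis already supplies that costate. It has to:
we give an example in which no costate of the form used in
\cite{NQN16} exists and the equivalence fails. To show that no
difficulty is hidden in the hypothesis, we also prove directly that
every $L^1$-optimal control has a multiplier, possibly with zero weight
on the cost. This gives a form of the theorem in which no costate is
presupposed.

The original argument is already short once the minimum principle is
granted, and we keep its key observation that $J_1\leq J_0$, with
equality at the optimum. The threshold behavior of minimum-fuel
controls is classical \cite{AthFal}. So is the derivation of multiplier
rules from separation and an inverse function theorem
\cite{Hal74,Pou80}; see \cite{DmiOsm14} for a related
finite-dimensional reduction in optimal control. What we offer is a
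shorter proof with fewer prerequisites.

Sections~\ref{sec:preliminaries} and~\ref{sec:problem} fix the notation
and the problem. Section~\ref{sec:solution} contains the proofs.
Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}

Signals are measurable functions on $[0,T]$, identified when they agree
almost everywhere (a.e.). We abbreviate
$\{t\in[0,T]:|\varphi(t)|>\eta\}$ to $\{|\varphi|>\eta\}$, and similarly
for other relations. For a scalar signal $v$, let
$\|v\|_1\eq\int_0^T|v|\,dt$, and let $\|v\|_0$ be the measure of its
support. As in \cite{NQN16}, supports are closed and values on null
sets are ignored. Thus the support is the smallest closed set outside
which $v=0$ a.e. We use only two immediate consequences:
\begin{align}
 \|v\|_1&\leq\|v\|_0 &&\text{if $|v|\leq1$},\label{eq:lower}\\
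 \|v\|_0&\leq\meas(F) &&\text{if $F$ is closed, $v=0$ a.e.\ off $F$}.
 \label{eq:upper}
\end{align}
Both also hold for the convention $\|v\|_0=\meas\{v\neq0\}$ of
\cite{IkeNag15,CNQR16}, so our results hold for either convention.

\section{Maximum Hands-Off Control Problem}
\label{sec:problem}

Fix $T>0$, $\vc{\xi}\in\R^n$, and weights
$\lambda_1,\dots,\lambda_m>0$. The plant is
\begin{equation}
 \dot{\vc{x}}=\vc{f}(\vc{x})+\sum_{i=1}^m\vc{g}_i(\vc{x})u_i,
 \qquad \vc{x}(0)=\vc{\xi},
 \label{eq:plant}
\end{equation}
where $\vc{f},\vc{g}_i:\R^n\to\R^n$ are of class $C^1$. Let $\B$ be the
convex set of signals $\vc{u}:[0,T]\to[-1,1]^m$. A control
$\vc{u}\in\B$ is \emph{admissible} if its state exists on $[0,T]$ and
$\vc{x}(T)=\vc{0}$. The admissible controls form the set $\U$.

\begin{problem}[Maximum hands-off control]
\label{prob:L0}
Minimize
\[
 J_0(\vc{u})\eq\frac1T\sum_{i=1}^m\lambda_i\|u_i\|_0
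 \quad\text{over }\vc{u}\in\U.
\]
\end{problem}

Its relaxation has the same constraints and a convex cost.

\begin{problem}[$L^1$-optimal control]
\label{prob:L1}
Minimize
\[
 J_1(\vc{u})\eq\frac1T\sum_{i=1}^m\lambda_i\|u_i\|_1
 \quad\text{over }\vc{u}\in\U.
\]
\end{problem}

We write $\U_0^\ast$ and $\U_1^\ast$ for the respective solution sets.

\section{Equivalence of the Two Problems}
\label{sec:solution}

\subsection{Review of Normality}

This subsection contains only definitions. Let $\vc{u}\in\U$ have state
$\vc{x}$. Its \emph{adjoint equation} is
\begin{equation}
 \dot{\vc{p}}=-M(t)^\top\vc{p},\qquad
 M\eq\vc{f}'(\vc{x})+\sum_{i=1}^m u_i\,\vc{g}_i'(\vc{x}),
 \label{eq:adjoint}
\end{equation}
where primes denote Jacobians. Each solution $\vc{p}$ defines
continuous \emph{switching functions}
\[
 \varphi_i(t)\eq T\lambda_i^{-1}
 \vc{g}_i\bigl(\vc{x}(t)\bigr)^\top\vc{p}(t).
\]
With weight $\eta\geq0$ on the cost, the Hamiltonian at the input value
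$\vc{w}\in[-1,1]^m$ is
\[
 \vc{p}^\top\vc{f}(\vc{x})
 +\frac1T\sum_{i=1}^m\lambda_i\bigl(\eta|w_i|+\varphi_iw_i\bigr).
\]
A nonzero pair $(\eta,\vc{p})$ of this kind is a \emph{multiplier} of
$\vc{u}$ if $\vc{u}(t)$ minimizes the Hamiltonian a.e., that is, if for
every $i$,
\begin{equation}
 u_i(t)\in\argmin_{|w|\leq1}\,\bigl(\eta|w|+\varphi_i(t)w\bigr)
 \quad\text{a.e.}
 \label{eq:min}
\end{equation}
Its \emph{switching sets} are ${\mathcal T}_i\eq\{|\varphi_i|=\eta\}$.

\begin{defn}[Normality]
\label{defn:normal}
Problem~\ref{prob:L1} is \emph{normal} if each of its solutions has a
multiplier whose switching sets have measure zero.
\end{defn}

The costate attached to an optimal control in \cite{NQN16} is a
multiplier with $\eta=1$, and \cite[Definition~7]{NQN16} asks that its
switching sets be countable. A problem that is normal in that sense is
therefore normal in ours.\footnote{Elsewhere in optimal control,
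``normal'' means $\eta\neq0$; see, e.g., \cite{TAT26}. We do not use
the word in that sense.}

\subsection{Sparsity and $L^1$ Optimality}

The following statement contains \cite[Theorem~8]{NQN16}.

\begin{thm}
\label{thm:main}
If Problem~\ref{prob:L1} is normal and has a solution, then
$\U_0^\ast=\U_1^\ast$.
\end{thm}
\begin{IEEEproof}
Take $\vc{u}\in\U_1^\ast$, with a multiplier as in
Definition~\ref{defn:normal}. The least value of $\eta|w|+\varphi_iw$
subject to $|w|=a$ is $(\eta-|\varphi_i|)a$. So \eqref{eq:min} gives
$|u_i|=0$ a.e.\ on $\{|\varphi_i|<\eta\}$ and $|u_i|=1$ a.e.\ on
$\{|\varphi_i|>\eta\}$. As $\varphi_i$ is continuous, \eqref{eq:upper}
and normality yield
\begin{equation}
 \|u_i\|_0\leq\meas\{|\varphi_i|\geq\eta\}
 =\meas\{|\varphi_i|>\eta\}\leq\|u_i\|_1.
 \label{eq:chain}
\end{equation}
With \eqref{eq:lower}, this shows that $J_0=\min_\U J_1$ on the
nonempty set $\U_1^\ast$, whereas $J_0\geq J_1>\min_\U J_1$ on the rest
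of $\U$.
\end{IEEEproof}

The proof is complete and depends on nothing that follows.

\begin{rem}[Closed supports]
Taking only the values $0,\pm1$ does not by itself give
$\|v\|_0=\|v\|_1$ when supports are closed. The indicator of a dense
open subset of $[0,T]$ of measure $T/2$ has $\|v\|_0=T$ and
$\|v\|_1=T/2$. A proof through the bang-off-bang property thus also
needs information on where the control switches. The chain
\eqref{eq:chain} needs no such extra step.
\end{rem}

\begin{rem}[Discrete time]
Replace $[0,T]$ by $\{0,\dots,N-1\}$ with counting measure, and put
$\varphi_i[k]=N\lambda_i^{-1}\vc{g}_i(\vc{x}[k])^\top\vc{p}[k+1]$.
Discrete-time normality in \cite{NQN16} says that the costate
satisfying \eqref{eq:min} with $\eta=1$ has empty switching sets. Under
this assumption, and if an $\ell^1$-optimal control exists, the same
proof gives the discrete-time equivalence \cite[Theorem~11]{NQN16}.
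\end{rem}

\subsection{Existence of Multipliers}

In practice one verifies normality by examining all candidate
multipliers, and one must then know that there is at least one. This is
a special case of the minimum principle. It has a short direct proof,
because $\B$ and $J_1$ are convex and the plant is affine in the
control.

We use the differentiable dependence of solutions of differential
equations on their inputs \cite[Section~2.8, Theorem~1]{Son98}. For
$\vc{u}\in\U$, the map $E$ that sends an input to the final state of
\eqref{eq:plant} is defined and $C^1$ on an $L^\infty$ neighborhood of
$\vc{u}$. Its derivative at $\vc{u}$ is $D\vc{w}=\vc{y}(T)$, where
\[
 \dot{\vc{y}}=M\vc{y}+\sum_{i=1}^m\vc{g}_i(\vc{x})w_i,
 \qquad\vc{y}(0)=\vc{0}.
\]
If $\vc{p}$ solves \eqref{eq:adjoint}, integrating the derivative of
$\vc{p}^\top\vc{y}$ gives
\begin{equation}
 \vc{p}(T)^\top D\vc{w}
 =\frac1T\sum_{i=1}^m\lambda_i\int_0^T\varphi_iw_i\,dt.
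 \label{eq:duality}
\end{equation}

\begin{prop}
\label{prop:multiplier}
Every $\vc{u}\in\U_1^\ast$ has a multiplier.
\end{prop}
\begin{IEEEproof}
The set
\[
 C\eq\bigl\{\bigl(r,D(\vc{v}-\vc{u})\bigr):
 \vc{v}\in\B,\ r\geq J_1(\vc{v})-J_1(\vc{u})\bigr\}
\]
is convex in $\R^{1+n}$ and contains the origin. Suppose that the
origin is an interior point. Then $C$ contains points
$(-\epsilon,\vc{z}_j)$, $j=0,\dots,n$, where $\epsilon>0$ and the
$\vc{z}_j$ are the vertices of a small $n$-simplex with centroid
$\vc{0}$. So there are $\vc{v}^j\in\B$ with
$J_1(\vc{v}^j)<J_1(\vc{u})$ and $D(\vc{v}^j-\vc{u})=\vc{z}_j$. For
small $\vc{s}\in\R^{1+n}$, put
\[
 \vc{u}_{\vc{s}}\eq\vc{u}+\sum_j s_j(\vc{v}^j-\vc{u}),\quad
 \Psi(\vc{s})\eq\Bigl(\sum_j s_j,\,E(\vc{u}_{\vc{s}})\Bigr).
\]
We have $\Psi(\vc{0})=\vc{0}$, and the columns $(1,\vc{z}_j)$ of
$\Psi'(\vc{0})$ are linearly independent with mean $(1,\vc{0})$. By the
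inverse function theorem, $\Psi(\vc{s})=(\tau,\vc{0})$ has, for small
$\tau\in(0,1)$, a solution with $s_j=\tau/(n+1)+o(\tau)>0$. The convex
combination $\vc{u}_{\vc{s}}=(1-\tau)\vc{u}+\sum_js_j\vc{v}^j$ is then
admissible and has $J_1(\vc{u}_{\vc{s}})<J_1(\vc{u})$, a contradiction.

Hence $C$ has a supporting hyperplane at the origin: some nonzero
$(\eta,\vc{q})$ satisfies $\eta r+\vc{q}^\top\vc{z}\geq0$ for all
$(r,\vc{z})\in C$. Since $(1,\vc{0})\in C$, we have $\eta\geq0$. Let
$\vc{p}$ solve \eqref{eq:adjoint} with $\vc{p}(T)=\vc{q}$. Taking
$r=J_1(\vc{v})-J_1(\vc{u})$ and using \eqref{eq:duality}, we see that
$\vc{u}$ minimizes
\[
 \sum_{i=1}^m\lambda_i\int_0^T\bigl(\eta|v_i|+\varphi_iv_i\bigr)\,dt
 \quad\text{over }\vc{v}\in\B.
\]
The control with $v_i=-\sgn\varphi_i$ on $\{|\varphi_i|>\eta\}$ and
$v_i=0$ elsewhere minimizes every integrand at every $t$. So $\vc{u}$
must do so a.e., which is \eqref{eq:min}.
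\end{IEEEproof}

\begin{cor}
\label{cor:all}
Suppose that Problem~\ref{prob:L1} has a solution, and that no
multiplier $(\eta,\vc{p})$, $\eta\geq0$, of any solution has a
switching set of positive measure. Then $\U_0^\ast=\U_1^\ast$.
\end{cor}
\begin{IEEEproof}
By Proposition~\ref{prop:multiplier} the problem is normal, so
Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

We first recover the linear case used in \cite{NQN16}, by the classical
normality calculation of \cite[Theorem~6-13]{AthFal}.

\begin{example}
Let $\dot{\vc{x}}=A\vc{x}+\sum_i\vc{b}_iu_i$, with $A$ nonsingular and
every pair $(A,\vc{b}_i)$ controllable. A multiplier with
$\vc{p}(T)=\vc{q}$ has
\[
 \varphi_i(t)=T\lambda_i^{-1}\vc{q}^\top e^{A(T-t)}\vc{b}_i.
\]
If ${\mathcal T}_i$ were infinite, this analytic function would be
identically $\eta$ or $-\eta$. Differentiating at $t=T$ would give
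$\vc{q}^\top A^k\vc{b}_i=0$ for $k=1,\dots,n$. These vectors
$A^k\vc{b}_i$ span $\R^n$, so $\vc{q}=\vc{0}$ and then $\eta=0$, which
is excluded. Thus all switching sets are finite, and
Corollary~\ref{cor:all} gives $\U_0^\ast=\U_1^\ast$ whenever an
$L^1$-optimal control exists.
\end{example}

One might try to read normality as a condition only on the multipliers
with $\eta=1$, satisfied vacuously when there are none. The theorem is
false under that reading.

\begin{example}
Let $T=\lambda_1=\lambda_2=1$, $\vc{\xi}=\vc{0}$, and
\[
 \dot{x}_1=x_1+2u_1+2u_2-1,\qquad \dot{x}_2=x_1^2.
\]
The minimum transfer time is $0<T$, so the standing assumptions of
\cite{NQN16} hold. The condition $x_2(1)=0$ forces $x_1\equiv0$. Hence
$\vc{u}\in\B$ is admissible exactly when $u_1+u_2=1/2$ a.e., and
$\min_\U J_1=1/2$. The constant controls $(1/4,1/4)$ and $(1/2,0)$ are
both $L^1$-optimal, but have $J_0=2$ and $J_0=1$. Therefore
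$\U_0^\ast\neq\U_1^\ast$.

Along any admissible control, every solution of \eqref{eq:adjoint}
gives $\varphi_1=\varphi_2=2p_1(0)e^{-t}$, so $\{|\varphi_i|=1\}$ has at
most one point. A multiplier with $\eta=1$ would thus force
$u_i\in\{0,\pm1\}$ a.e., contradicting $u_1+u_2=1/2$. So none exists.
The existence of the costate in \cite[Definition~7]{NQN16} must
therefore be read as part of the assumption, as we have done.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

When the $L^1$ problem is normal and solvable, its equivalence with
maximum hands-off control follows from the single chain
\eqref{eq:chain}. Neither the minimum principle nor an explicit control
law is needed. When a multiplier has to be produced, the inverse
function theorem and a supporting hyperplane in $\R^{1+n}$ suffice.

\begin{thebibliography}{99}

\bibitem{NQN13}
M.~Nagahara, D.~E. Quevedo, and D.~Ne\v{s}i\'{c}, ``Maximum-hands-off
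control and $L^1$ optimality,'' in \emph{Proc. 52nd IEEE Conf. Decision
and Control}, 2013, pp. 3825--3830.

\bibitem{NQN16}
M.~Nagahara, D.~E. Quevedo, and D.~Ne\v{s}i\'{c}, ``Maximum hands-off
control: A paradigm of control effort minimization,'' \emph{IEEE Trans.
Autom. Control}, vol.~61, 2016; arXiv:1408.3025.

\bibitem{AthFal}
M.~Athans and P.~L. Falb, \emph{Optimal Control}. McGraw-Hill, 1966.

\bibitem{IkeNag15}
T.~Ikeda and M.~Nagahara, ``Maximum hands-off control without normality
assumption,'' arXiv:1511.05757, 2015.

\bibitem{Ike24}
T.~Ikeda, ``Non-convex optimization problems for maximum hands-off
control,'' arXiv:2402.10402, 2024.

\bibitem{CNQR16}
D.~Chatterjee, M.~Nagahara, D.~E. Quevedo, and K.~S. Mallikarjuna Rao,
``Characterization of maximum hands-off control,'' arXiv:1602.08834,
2016.

\bibitem{GanKas26}
S.~Ganguly and K.~Kashima, ``Robust maximum hands-off optimal control:
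Existence, maximum principle, and $L^0$-$L^1$ equivalence,''
arXiv:2601.07256, 2026.

\bibitem{Survey26}
L.~Ballotta \emph{et al.}, ``Sparsity in control problems: Recent
trends and open challenges,'' arXiv:2610.09787, 2026.

\bibitem{Hal74}
H.~Halkin, ``Implicit functions and optimization problems without
continuous differentiability of the data,'' \emph{SIAM J. Control},
vol.~12, pp. 229--236, 1974.

\bibitem{Pou80}
B.~H. Pourciau, ``Modern multiplier rules,'' \emph{Amer. Math.
Monthly}, vol.~87, pp. 433--452, 1980.

\bibitem{DmiOsm14}
A.~Dmitruk and N.~Osmolovskii, ``On the proof of Pontryagin's maximum
principle by means of needle variations,'' arXiv:1412.2363, 2014.

\bibitem{TAT26}
A.~L. Tits, P.-A. Absil, and N.~Tits, ``Conditions for normality of
Pontryagin's maximum principle in the absence of state constraints,''
arXiv:2611.05743, 2026.

\bibitem{Son98}
E.~D. Sontag, \emph{Mathematical Control Theory}, 2nd~ed. Springer,
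1998.

\end{thebibliography}

\end{document}
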